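# Constrained Gaussian LQC in Closed Loop: A Sharp Reduction to Robust and Median Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust optimization over a Euclidean ball is a standard substitute for controlling the tail of a random cost. We determine what this substitute is worth under arbitrary nonlinear feedback, for finite-horizon linear systems with Gaussian noise and closed convex constraints on the controls, states, and cost. Let $\Phi$ be the standard normal distribution function and let $\gamma\ge0$. If the constraints can be met jointly with probability above $\Phi(\gamma)$, then they can be met for every standardized disturbance sequence of norm at most $\gamma$. In the other direction, a policy that succeeds half of the time and a policy that is robust at radius $\gamma$ can be combined to meet the Minkowski sum of their specifications with probability at least $\Phi(\gamma-\delta)$. Given the two policies, the combination needs a number of simulations and real operations polynomial in the dimension, $\gamma$, and $1/\delta$. It follows that a median problem and a min-max problem determine the largest tolerable noise level, at any reliability above one half, within a factor of two. This factor is best possible. The main tool is a causal, polynomial-time form of the sharp Gaussian isoperimetric inequality.**

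***Index Terms*—Chance constraints, control with constraints, Gaussian isoperimetry, linear-quadratic control, robust optimization.**

## I. Introduction

The Riccati equation minimizes an expected quadratic cost in the absence of constraints. Applications often ask for something else: the controls must respect hard limits, and the states and total cost must stay within bounds except with a very small probability. Bertsimas and Brown [5] proposed treating such stochastic linear-quadratic control (SLQC) problems by optimizing against the worst disturbance sequence in a ball. They proved probabilistic guarantees for the resulting open-loop controls. For feedback, they noted that an analysis appeared difficult and turned to simulation.

Behind that difficulty lies a basic question. In closed loop, does the min-max problem over a ball say anything sharp about the stochastic problem? For an open-loop or affine policy, the disturbances on which convex constraints hold form a convex set, and Gaussian geometry applies directly. Under nonlinear feedback this set need not be convex. Nonlinear feedback is also unavoidable, since an affine function of Gaussian noise that is always nonnegative is constant. One can take the ball large enough to contain the noise with high probability, but its radius then grows like the square root of the number of noise variables.

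We answer the question for finite-horizon linear systems with Gaussian noise. Our results are as follows.

1) *Robustness buys reliability.* Suppose one policy meets a specification $\mathcal K$ with probability $\Phi(\beta)$, and another meets a specification $\mathcal L$ on the ball of radius $\gamma$. A combined policy meets $\mathcal K+\mathcal L$ with probability at least $\Phi(\beta+\gamma-\delta)$, for any $\delta>0$. Neither policy needs to be continuous.
2) *The combination is tractable.* It uses the two policies as black boxes. Starting from success probability $1/2$, it reaches failure probability $\epsilon$ with work polynomial in the dimension, $1/\delta$, and $\log(1/\epsilon)$, in a real-number model.
3) *Reliability requires robustness.* If a closed convex specification can be met with probability above $\Phi(\gamma)$, where $\gamma\ge0$, then it can be met on the whole ball of radius $\gamma$.
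4) *The tail problem splits.* For closed convex specifications, the largest noise level tolerable at reliability $\Phi(\gamma)>1/2$ is determined within a sharp factor of two by the min-max problem and the problem at reliability $1/2$. The factor does not depend on the dimension, the horizon, the number of constraints, or $\gamma$.

These results are a reduction. We do not claim that the median and min-max problems can always be solved efficiently. We show that approximate solutions of those two problems, neither of which involves a rare event, suffice to solve the rare-event problem approximately.

Probabilistic guarantees for static and affinely adjustable robust decisions are developed in [3] and [6]. Nemirovski and Shapiro [17] obtain sample sizes polynomial in $\log(1/\epsilon)$ by inflating the noise, using convexity of the set of good disturbances. For general feedback, the link between risk-sensitive control and min-max games is classical in the small-noise limit of a fixed system [12]. One-sided bounds for risk-averse control appear in [9] and [16]. Vinod and Oishi [19] show that dynamic programming preserves log-concavity of the optimal success probability. Our proof of 3) follows this pattern with the stronger concavity of Ehrhard [10]. Superposing two controllers is the idea behind tube methods [15].

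The algorithm behind 1) and 2) belongs to the study of computational concentration of measure [11], from which we take the idea of steering by simulated conditional probabilities. The closest result we know is due to Beigi, Etesami, Mahmoody, and Najafi [1]. They move a Gaussian vector into a set of probability $p$, online and in time polynomial in the dimension and $1/p$, with expected squared displacement $O(\log(1/p))$. Our Theorem 1 bounds the displacement on every sample path, attains the exact isoperimetric profile up to $\delta$, and reaches exponentially small failure probabilities in polynomial time. It matters that each coordinate is altered after it is seen. For perturbations chosen before the current noise, the same profile is instead a limit on what can be achieved [13].

Section II gives the model and the classical inequalities we use. Section III proves the causal isoperimetric inequality. Section IV derives the exchange between robustness and reliability, and Section V applies it to constrained SLQC. Section VI treats noisy observations, and Section VII concludes.

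## II. Problem Statement and Preliminaries

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+C_kw_k,\qquad k=0,\dots,N-1, \tag{1}$$

with known matrices and known $x_0$. Stack the controls into a vector $u$. List the scalar disturbances in order of time as $w=(w^1,\dots,w^n)$. Unless stated otherwise, $w\sim\mathcal N(0,I)$. Vector norms are Euclidean, and

$$\mathcal W_\gamma=\{w:\|w\|\le\gamma\}.$$

### A. Reliability and Robustness

A *policy* is a Borel map $u=\pi(w)$ in which $u_k$ depends only on $w^1,\dots,w^{d_k}$, for given integers $0\le d_0\le\dots\le d_{N-1}\le n$. Disturbance feedback corresponds to $d_k=k\dim w_0$. Section VI shows that state and output feedback also have this form. We allow a policy to use an independent random seed. This cannot raise the optimal probability of an event, since some fixed seed does at least as well as the average.

A *specification* is a Borel set $\mathcal K$ of pairs $(u,w)$. The states in (1) are affine in $(u,w)$. Hence any collection of closed convex constraints on the controls and states, together with a bound on a convex quadratic cost, is a single closed convex specification.

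A policy $\pi$ *meets* $\mathcal K$ at $w$ if $(\pi(w),w)\in\mathcal K$. We compare the *reliability index* and the *robust radius*

$$\beta(\mathcal K)=\sup_\pi\,\Phi^{-1}\big(\mathbb P(\pi\text{ meets }\mathcal K)\big),$$

$$\Gamma(\mathcal K)=\sup\{\gamma\ge0:\text{some deterministic policy meets }\mathcal K\text{ on all of }\mathcal W_\gamma\}.$$

Running times are counted in a real-number model. Arithmetic, comparisons, elementary functions, $\Phi$, $\Phi^{-1}$, and uniform random draws have unit cost.

### B. The Approach: Overview

Let $\mathcal A$ be the set of disturbances on which a given policy $\pi$ succeeds. By Gaussian isoperimetry, most disturbances can be written as

$$w=g+h,\qquad g\in\mathcal A,\quad \|h\|\le\gamma.$$

We would like to hand $g$ to $\pi$, hand $h$ to a robust policy, and add the two controls. There are two obstacles.

1) *Causality.* The point of $\mathcal A$ nearest to $w$ depends on future disturbances.
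2) *Computation.* The set $\mathcal A$ is accessible only through simulation, and the failures we must prevent are too rare to be sampled.

We construct $g$ one coordinate at a time, tracking the conditional probability of ending in $\mathcal A$ and the unspent radius. A potential in these two numbers controls the probability of failure. It is designed so that additive sampling errors change it only by small relative amounts.

### C. Results From Gaussian Geometry

Let $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$. For $s\ge0$, put

$$\Psi_s(p)=\Phi(\Phi^{-1}(p)+s),\qquad \Psi_s(0)=0,\quad\Psi_s(1)=1.$$

This function is increasing and concave in $p$, because its derivative is $\exp(-s\Phi^{-1}(p)-s^2/2)$. The ratio $\varphi/\bar\Phi$ is increasing, and we have the standard bounds

$$\varphi(t)\le\frac{\varphi(t)}{\bar\Phi(t)}\le1+\max(t,0),\qquad \varphi(t+1)\le\bar\Phi(t)\le e^{-t^2/2}, \tag{2}$$

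the first pair for all $t$ and the second for $t\ge0$. For a subset of Euclidean space, $\mathbb P$ denotes standard Gaussian measure. We need three classical results.

*Lemma 1:*

a) (Borell [8], Sudakov–Tsirelson [18].) If $H\subseteq\mathbb R^2$ is closed and $D$ is the closed unit disc, then $\mathbb P(H+\rho D)\ge\Psi_\rho(\mathbb P(H))$ for all $\rho\ge0$.

b) (Ehrhard [10].) Let $H,H'\subseteq\mathbb R^2$ be closed and convex, with $\mathbb P(H)\ge\Phi(s)$ and $\mathbb P(H')\ge\Phi(s')$ for real $s,s'$. Then, for $\lambda\in[0,1]$,
$$\mathbb P(\lambda H+(1-\lambda)H')\ge\Phi(\lambda s+(1-\lambda)s').$$

c) (Prékopa–Leindler; see [14].) Let $\lambda\in(0,1)$. If nonnegative measurable functions on $\mathbb R$ satisfy $f(\lambda x+(1-\lambda)y)\ge f_1(x)^\lambda f_2(y)^{1-\lambda}$ for all $x,y$, then $\int f\ge(\int f_1)^\lambda(\int f_2)^{1-\lambda}$.

## III. A Causal Isoperimetric Inequality

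### A. A Single Coordinate

We begin with two one-dimensional inequalities. The first uses the familiar passage from a function to the region under its graph (see [7]). The second is Maurey's infimum-convolution argument [14] with unequal weights.

*Proposition 1:* Let $m:\mathbb R\to[0,1]$ be upper semicontinuous, and let $\xi\sim\mathcal N(0,1)$.

a) For $\rho\ge0$, the function
$$m^{[\rho]}(x)=\max_{|h|\le\rho}\Psi_{\sqrt{\rho^2-h^2}}\big(m(x-h)\big)$$
is upper semicontinuous, and $\mathbb E\,m^{[\rho]}(\xi)\ge\Psi_\rho(\mathbb E\,m(\xi))$.

b) Suppose $\mathbb E\,m(\xi)>0$. Let $\ell>0$ and $\theta=\ell/(\ell+1)$, and put
$$G(x)=\min_{h\in\mathbb R}\,m(x-h)^{-\ell}e^{\theta h^2/2}.$$
Then $\mathbb E\,G(\xi)\le(\mathbb E\,m(\xi))^{-\ell}$.

*Proof:*

a) We maximize a jointly upper semicontinuous function over a compact interval. The maximum is therefore attained and is upper semicontinuous in $x$. The closed set $H=\{(y,s):\Phi(s)\le m(y)\}$ has measure $\mathbb E\,m(\xi)$. If $(y,s)\in H$ and $h^2+t^2\le\rho^2$, then
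$$\Phi(s+t)\le\Psi_{\sqrt{\rho^2-h^2}}(m(y))\le m^{[\rho]}(y+h).$$
Thus $\mathbb E\,m^{[\rho]}(\xi)\ge\mathbb P(H+\rho D)$, and Lemma 1a) applies.

b) We have $1/G(x)=\sup_y m(y)^\ell e^{-\theta(x-y)^2/2}$. This supremum is positive, attained, and continuous in $x$. Put $\lambda=1-\theta$, so that $\ell\lambda=\theta$. By definition, $G(x)^\lambda m(y)^\theta\le e^{\lambda\theta(x-y)^2/2}$. Also,
$$\varphi(x)^\lambda\varphi(y)^\theta=\varphi(\lambda x+\theta y)\,e^{-\lambda\theta(x-y)^2/2}.$$
Lemma 1c), with $f=\varphi$, $f_1=G\varphi$, and $f_2=m\varphi$, gives $(\mathbb E\,G(\xi))^\lambda(\mathbb E\,m(\xi))^\theta\le1$. □

### B. A Potential That Tolerates Sampling Error

Part a) suggests the potential $1-\Psi_\rho(p)$, where $p$ is the conditional probability of success and $\rho$ is the unspent radius. This potential, however, is sensitive to values of $p$ as small as $\Phi(-\rho)$, which polynomially many samples cannot resolve. We shift it slightly and let a second potential take over when $p$ is small.

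Fix $\gamma>0$ and $0<\eta\le\min(1/4,\gamma^{-2})$. Set

$$\ell=1/\eta,\qquad\theta=\ell/(\ell+1),\qquad a=\Phi^{-1}(1-\eta).$$

For $p\in[0,1]$ and $\rho\in[0,\gamma]$, define

$$\begin{aligned}
V_1(p,\rho)&=\frac{1-\Psi_\rho\big((p-\eta)_+\big)}{1-\eta},\\
V_2(p,\rho)&=\min_{0\le s\le\min(\rho,2a)}\Psi_s(p)^{-\ell}\,e^{-\theta(\rho-s)^2/2},\\
V(p,\rho)&=\min\{1,V_1(p,\rho),V_2(p,\rho)\}.
\end{aligned}\tag{3}$$

Here $V_2(0,\rho)=+\infty$. The function $V$ is positive, continuous, and nonincreasing in each argument, and $V(0,\rho)=1$.

*Proposition 2:* For upper semicontinuous $m:\mathbb R\to[0,1]$ and $\rho\in[0,\gamma]$,

$$\mathbb E\min_{|h|\le\rho}V\Big(m(\xi-h),\sqrt{\rho^2-h^2}\Big)\le V(\mathbb E\,m(\xi),\rho). \tag{4}$$

*Proof:* Write $p=\mathbb E\,m(\xi)$, and let $F(\xi)$ be the minimum in (4). The function $F$ is lower semicontinuous and at most one, so we may assume $p>0$. Apply Proposition 1a) to $(m-\eta)_+$, whose mean is at least $(p-\eta)_+$. This gives $\mathbb EF(\xi)\le V_1(p,\rho)$.

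For $V_2$, fix $s\in[0,\min(\rho,2a)]$ and put $t=\rho-s$. Let $G$ be the function of Proposition 1b) formed from $m^{[s]}$. The two parts of that proposition give $\mathbb EG(\xi)\le\Psi_s(p)^{-\ell}$. It therefore suffices to show that

$$F(x)\le G(x)e^{-\theta t^2/2}\qquad\text{for all }x. \tag{5}$$

Let $h_2$ attain the minimum defining $G(x)$. Let $h_1$ attain the maximum defining $m^{[s]}(x-h_2)$. If $|h_2|>t$, the right side of (5) is at least one, and (5) holds. Otherwise, put

$$s'=\sqrt{s^2-h_1^2},\qquad t'=\sqrt{t^2-h_2^2},\qquad h=h_1+h_2.$$

The triangle inequality in the plane gives $h^2+(s'+t')^2\le\rho^2$. Hence $|h|\le\rho$, and $\rho'=\sqrt{\rho^2-h^2}$ is at least $s'+t'$. Since $s'\le\min(\rho',2a)$,

$$F(x)\le V_2(m(x-h),\rho')\le\Psi_{s'}(m(x-h))^{-\ell}e^{-\theta t'^2/2}=G(x)e^{-\theta t^2/2}.\qquad\square$$

We next show that $V_1$ is never the active term where it is too steep.

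*Proposition 3:* For each $\rho\in[0,\gamma]$, the function $p\mapsto\ln V(p,\rho)$ is Lipschitz with constant

$$\Lambda=\frac{\ell}{\Phi(-2a)}+\frac{1+a+\gamma}{\varphi(3a+3)}.$$

Moreover, $\Lambda$ is bounded by a fixed polynomial in $1/\eta$.

*Proof:* First consider $\min(1,V_2)$. Fix an admissible $s$ in (3). If $p\le\Phi(-2a)$, then $\Psi_s(p)\le1/2$, and so

$$\Psi_s(p)^{-\ell}e^{-\theta(\rho-s)^2/2}\ge2^\ell e^{-\gamma^2/2}\ge1.$$

For larger $p$, concavity gives $\Psi_s'(p)/\Psi_s(p)\le1/p\le1/\Phi(-2a)$. Taking minima preserves a Lipschitz bound. Thus $\ln\min(1,V_2)$ is $\ell/\Phi(-2a)$-Lipschitz on $[0,1]$.

Next put $p_1=\eta+\Phi(-3a-3)$. For $p\in[p_1,1]$, the number $t=\Phi^{-1}(p-\eta)$ lies in $[-3a-3,a]$. By (2),

$$\left|\frac{\partial\ln V_1}{\partial p}\right|=\frac{\varphi(t+\rho)}{\bar\Phi(t+\rho)\,\varphi(t)}\le\frac{1+a+\gamma}{\varphi(3a+3)}.$$

This proves the Lipschitz bound on $[p_1,1]$. To obtain it on $[0,p_1]$, we show that $V_1\ge\min(1,V_2)$ there.

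If $p\le\eta$, then $V_1>1$. So let $\eta<p\le p_1$, in which case $\Psi_\rho(p-\eta)\le\Phi(\rho-3a-3)$. If $\rho\le2a+3$, this is at most $\eta$, and $V_1\ge1$. Otherwise $x=\rho-2a$ exceeds $3$, and (2) gives

$$V_1\ge\bar\Phi(x-3)\ge\varphi(x-2)=\frac{e^{2x-2}}{\sqrt{2\pi}}\,e^{-x^2/2}\ge7e^{-x^2/2}.$$

On the other hand, take $s=2a$ in (3). We have $\Psi_{2a}(p)\ge1-\eta$ and $(1-\theta)x^2\le1$, so

$$V_2\le(1-\eta)^{-1/\eta}e^{-\theta x^2/2}\le4\sqrt e\,e^{-x^2/2}\le V_1.$$

Finally, $a^2\le2\ln(1/\eta)$ and $\gamma\le\eta^{-1/2}$. Together with (2), these bound $\Lambda$ by a polynomial in $1/\eta$. □

### C. The Splitting Algorithm

We now have the tools for the central result.

*Theorem 1:* Let $p,\delta\in(0,1)$ and $\gamma\ge0$. Let $\mathcal A\subseteq\mathbb R^n$ be a Borel set with $\mathbb P(\mathcal A)\ge p$, given by a membership oracle. There is a randomized algorithm that reads $w^1,\dots,w^n$ in order, outputs $g^i$ before reading $w^{i+1}$, and has the following properties.

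a) On every input and every run, $\|g-w\|\le\gamma$.

b) If $w\sim\mathcal N(0,I)$, then
$$\mathbb P(g\in\mathcal A)\ge\Phi\big(\Phi^{-1}(p)+\gamma-\delta\big). \tag{6}$$

c) The number of oracle calls and operations is polynomial in $n$, $\gamma$, $1/\delta$, and $1/(p(1-p))$.

*Proof:* If $\gamma\le\delta$, output $g=w$. Otherwise put $\beta_0=\Phi^{-1}(p)$ and

$$\eta=\min\left\{\frac1{\gamma^2},\frac{\delta\,\varphi(|\beta_0|+1)}{12}\right\},\qquad\Delta=\frac{\delta}{3\sqrt n},\qquad\tau=\frac{\eta}{4n\Lambda},\qquad Y=\beta_0+\gamma-\frac{2\delta}3,$$

where $V$ and $\Lambda$ are defined from $\gamma$ and $\eta$ as above. Choose an integer $M$ such that

$$\nu:=2\left(\frac{2\gamma}\Delta+3\right)(M+1)\,e^{-2M\tau^2}\le\frac{\eta\,\bar\Phi(Y)}n. \tag{7}$$

By (2), $1/\eta$ is polynomial in the parameters listed in c), and $\ln(1/\bar\Phi(Y))=O(1+\beta_0^2+\gamma^2)$. By Proposition 3, $M$ can be taken polynomial as well.

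Let $\hat V$ be defined like $V$, with $s$ restricted to a grid of mesh at most $\Lambda\tau/\gamma$ that contains both endpoints. Rounding $s$ upward does not increase the first factor in $V_2$, and it multiplies the second by at most $e^{\Lambda\tau}$. Hence

$$V\le\hat V\le e^{\Lambda\tau}V. \tag{8}$$

Let $P_i(y^1,\dots,y^i)$ be the probability that $(y^1,\dots,y^i)$, completed by independent standard normal coordinates, lies in $\mathcal A$. Divide the line into cells $I_j=[j\Delta,(j+1)\Delta]$. Start with $\rho_0=\gamma-\delta/3$. On reading $w^i$, do the following.

1) List the cells whose distance $e_j$ from $w^i$ is at most $\rho_{i-1}$. For each, put $r_j=(\rho_{i-1}^2-e_j^2)^{1/2}$.
2) In each listed cell, draw $M$ independent points from the normal law conditioned on that cell.
3) At each such point $y$, estimate $m(y)=P_i(g^1,\dots,g^{i-1},y)$ from $M$ independent completions. Let $y_j$ be a point of cell $j$ with the largest estimate, and call that estimate $\hat m_j$.
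4) Choose a listed cell $j^*$ minimizing $\hat V(\hat m_j,r_j)$. Output $g^i=y_{j^*}$ and set $\rho_i=r_{j^*}$.

Ties are broken by index. At least one and at most $2\gamma/\Delta+3$ cells are listed, which proves c).

At each step $|g^i-w^i|\le e_{j^*}+\Delta$, and the squares of the selected distances $e_{j^*}$ sum to at most $\rho_0^2$. Thus $\|g-w\|\le\rho_0+\Delta\sqrt n=\gamma$, which proves a).

For b), put $Z_i=V(P_i(g^1,\dots,g^i),\rho_i)$. Condition on the first $i-1$ steps and on $w^i$. Let $m_j$ be the conditional Gaussian mean of $m$ on $I_j$. By Hoeffding's inequality and a union bound, the following statements hold except with probability $\nu$:

- every estimate is within $\tau$ of its true value;
- in every listed cell, the average of $m$ over the sampled points is within $\tau$ of $m_j$.

When they hold, $m(y_j)\ge\hat m_j-\tau$ and $\hat m_j\ge m_j-2\tau$. Proposition 3, the monotonicity of $V$, and (8) then give

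$$Z_i\le e^{\Lambda\tau}V(\hat m_{j^*},r_{j^*})\le e^{2\Lambda\tau}\min_jV(\hat m_j,r_j)\le e^{4\Lambda\tau}\min_jV(m_j,r_j). \tag{9}$$

When they fail, $Z_i\le1$.

Define $\bar m(y)=\max\{m_j:y\in I_j\}$, using all cells. This function is upper semicontinuous and does not depend on $w^i$. Its Gaussian mean is $P_{i-1}(g^1,\dots,g^{i-1})$. If $w^i-h\in I_j$, then $e_j\le|h|$. Therefore

$$\min_jV(m_j,r_j)\le\min_{|h|\le\rho_{i-1}}V\Big(\bar m(w^i-h),\sqrt{\rho_{i-1}^2-h^2}\Big).$$

Since $w^i$ is independent of the earlier steps, Proposition 2 and (9) yield

$$\mathbb EZ_i\le e^{\eta/n}\,\mathbb EZ_{i-1}+\nu. \tag{10}$$

The choice of $\eta$ ensures that $p-\eta\ge\Phi(\beta_0-\delta/3)$. Hence $Z_0\le V_1(p,\rho_0)\le\bar\Phi(Y)/(1-\eta)$. If $g\notin\mathcal A$, then $Z_n=V(0,\rho_n)=1$. From (7) and (10),

$$\mathbb P(g\notin\mathcal A)\le\mathbb EZ_n\le e^\eta\left(\frac1{1-\eta}+\eta\right)\bar\Phi(Y)\le e^{4\eta}\,\bar\Phi(Y).$$

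Finally, $Y-\delta/3\ge\beta_0$, so

$$\ln\frac{\bar\Phi(Y-\delta/3)}{\bar\Phi(Y)}=\int_{Y-\delta/3}^{Y}\frac{\varphi(t)}{\bar\Phi(t)}\,dt\ge\frac\delta3\,\varphi(\beta_0)\ge4\eta.$$

Thus $\mathbb P(g\notin\mathcal A)\le\bar\Phi(\beta_0+\gamma-\delta)$, which is (6). □

If $\mathcal A$ is a half-space of probability $p$, no map with displacement at most $\gamma$ succeeds with probability above $\Psi_\gamma(p)$. This remains so if the map sees all of $w$ and has unlimited time. In the worst case over $\mathcal A$, then, causality and polynomial running time together cost only $\delta$.

## IV. The Exchange Between Robustness and Reliability

Theorem 1 lets us superpose two policies as planned in Section II-B.

*Theorem 2:* Let $\mathcal K$ and $\mathcal L$ be closed specifications, and let $p,\delta\in(0,1)$. Suppose the deterministic policy $\pi$ meets $\mathcal K$ with probability at least $p$, and the deterministic policy $\kappa$ meets $\mathcal L$ on $\mathcal W_\gamma$. Let $g$ be the output of Theorem 1 for $\mathcal A=\{w:(\pi(w),w)\in\mathcal K\}$. Then

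$$u=\pi(g)+\kappa(w-g) \tag{11}$$

is a policy, and it meets $\mathcal K+\mathcal L$ with probability at least $\Phi(\Phi^{-1}(p)+\gamma-\delta)$. In particular, whenever $\beta(\mathcal K)>-\infty$ and $\Gamma(\mathcal L)>0$,

$$\beta(\mathcal K+\mathcal L)\ge\beta(\mathcal K)+\Gamma(\mathcal L). \tag{12}$$

*Proof:* The first $d_k$ coordinates of $g$ and of $w-g$ are known when $u_k$ is chosen, so (11) is a policy. With $h=w-g$, we always have $(\kappa(h),h)\in\mathcal L$. If $g\in\mathcal A$, then also $(\pi(g),g)\in\mathcal K$. The sum of these two pairs is $(u,w)$, so (6) gives the probability bound. The set $\mathcal K+\mathcal L$ is a countable union of compact sets, hence Borel. Letting $\delta\to0$ and taking suprema gives (12). □

Each oracle call is one simulated run of $\pi$, followed by a check of $\mathcal K$.

We turn to the converse. A nonlinear policy that rarely fails may still fail at $w=0$. Nevertheless, for convex specifications its existence implies the existence of a policy that never fails on a ball.

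*Theorem 3:* Let $\mathcal K$ be closed and convex, and let $0\le\gamma<\beta(\mathcal K)$. Then some deterministic policy meets $\mathcal K$ on all of $\mathcal W_\gamma$. In particular, $\Gamma(\mathcal K)\ge\beta(\mathcal K)$ whenever $\beta(\mathcal K)>0$.

*Proof:* Some policy meets $\mathcal K$ with probability above $\Phi(\gamma)$. This remains true after intersecting $\mathcal K$ with a large closed ball, so we may assume that $\mathcal K$ is compact.

List the scalar coordinates of $(u,w)$ as $y_1,\dots,y_T$, placing those of $u_k$ after $w^{d_k}$ and before the next disturbance. Let $p_T$ be the indicator of $\mathcal K$. For $y=(y_1,\dots,y_{j-1})$, define

$$p_{j-1}(y)=\begin{cases}\max_t\,p_j(y,t),&\text{if $y_j$ is a control},\\ \mathbb E\,p_j(y,\xi),&\text{if $y_j$ is a disturbance}.\end{cases}$$

By compactness and Fatou's lemma, each $p_j$ is upper semicontinuous with compact support. The maxima are therefore attained by Borel selectors [4, Prop. 7.33]. These selectors define a policy $\pi^*$. Backward induction shows that no policy succeeds with probability above $p_0$, so $p_0>\Phi(\gamma)$.

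We claim that the closed sets

$$H_j=\{(y_1,\dots,y_j,s)\in\mathbb R^{j+1}:\Phi(s)\le p_j(y_1,\dots,y_j)\}$$

are convex. This holds for $H_T=\mathcal K\times\mathbb R$. Suppose it holds for $H_j$. If $y_j$ is a control, then $H_{j-1}$ is a projection of $H_j$ and is convex. If $y_j$ is a disturbance, consider the planar sections

$$H_j(y)=\{(t,s):(y,t,s)\in H_j\},\qquad\mathbb P(H_j(y))=p_{j-1}(y).$$

Convexity gives $H_j(\lambda y+(1-\lambda)y')\supseteq\lambda H_j(y)+(1-\lambda)H_j(y')$. Lemma 1b) now shows that $H_{j-1}$ is convex, proving the claim.

Next, a closed convex planar set of measure at least $\Phi(\rho)$, with $\rho\ge0$, contains $\rho D$. Otherwise, strict separation would place it in a half-plane of measure less than $\Phi(\rho)$.

Fix $w\in\mathcal W_\gamma$ and run $\pi^*$. Let $\rho_j\ge0$ be such that $\rho_j^2$ equals $\gamma^2$ minus the sum of squares of the disturbances among $y_1,\dots,y_j$. We show by induction that

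$$(y_1,\dots,y_j,\rho_j)\in H_j.$$

This holds for $j=0$. A control step changes neither the value of $p$ nor that of $\rho$. At a disturbance step, the section $H_j(y_1,\dots,y_{j-1})$ has measure at least $\Phi(\rho_{j-1})$. It therefore contains $\rho_{j-1}D$, and in particular the point $(y_j,\rho_j)$. At $j=T$ we obtain $(\pi^*(w),w)\in\mathcal K$. □

Together, the two theorems give the robust radius an exact stochastic meaning.

*Corollary 1:* Let $\mathcal L$ be closed and convex, with $0<\Gamma(\mathcal L)<\infty$. Then $\Gamma(\mathcal L)$ is the largest number $c$ such that $\beta(\mathcal K+\mathcal L)\ge\beta(\mathcal K)+c$ for every closed convex $\mathcal K$.

*Proof:* By (12), $c=\Gamma(\mathcal L)$ has this property. Suppose $c$ has it. By convexity, $j\mathcal L+\mathcal L=(j+1)\mathcal L$. Induction and Theorem 3 give

$$\beta(\mathcal L)+(j-1)c\le\beta(j\mathcal L)\le\Gamma(j\mathcal L)=j\,\Gamma(\mathcal L).$$

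A ball of positive radius has positive probability, so $\beta(\mathcal L)>-\infty$. Divide by $j$ and let $j\to\infty$. □

## V. Closed-Loop Constraints and Guarantees

Let $\mathcal U$ be a nonempty closed convex set of control sequences. It may couple the stages. A policy is *admissible* if it takes values in $\mathcal U$ for every disturbance, including those on which its other objectives fail.

### A. Joint Guarantees on Controls, States, and Cost

Let $\mathcal K\subseteq\mathcal U\times\mathbb R^n$ be closed and convex. For $\gamma\ge0$, let $\sigma_\gamma$ be the supremum of the noise levels $\sigma>0$ at which some admissible policy meets $\mathcal K$ with probability at least $\Phi(\gamma)$, when the disturbance has law $\mathcal N(0,\sigma^2I)$. Thus $\sigma_0$ is the value of the *median problem*, which asks only for success half of the time. We use the convention $1/\infty=0$.

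*Theorem 4:* Suppose $\Gamma=\Gamma(\mathcal K)$ satisfies $0<\Gamma<\infty$, and let $\gamma>0$.

a) We have
$$\max\left\{\frac1{\sigma_0},\frac\gamma\Gamma\right\}\le\frac1{\sigma_\gamma}\le\frac1{\sigma_0}+\frac\gamma\Gamma. \tag{13}$$

b) Let $\pi$ be a deterministic admissible policy that meets $\mathcal K$ with probability at least $1/2$ at noise level $\sigma'$. Let $\kappa$ be a deterministic policy that meets $\mathcal K$ on $\mathcal W_{\gamma'}$, where $\gamma'>0$. For $\delta\in(0,1)$, define $\sigma$ by
$$\frac1\sigma=\frac1{\sigma'}+\frac{\gamma+\delta}{\gamma'}.$$
Then an admissible policy meets $\mathcal K$ with probability at least $\Phi(\gamma)$ at noise level $\sigma$. The number of its operations and calls to $\pi$, $\kappa$, and a membership test for $\mathcal K$ is polynomial in the dimension of $(u,w)$, $\gamma$, and $1/\delta$.

*Proof:* We first prove b). Write the disturbance as $\sigma w$, with $w$ standard normal. Apply Theorem 1 with $p=1/2$ and radius $\gamma+\delta$ to the set of $w$ for which $\pi$ meets $\mathcal K$ at $\sigma'w$. Put

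$$\lambda=\frac\sigma{\sigma'},\qquad v=\frac{\gamma'(w-g)}{\gamma+\delta},\qquad u=\lambda\,\pi(\sigma'g)+(1-\lambda)\,\kappa(v).$$

Then $v\in\mathcal W_{\gamma'}$ and $\sigma w=\lambda\sigma'g+(1-\lambda)v$. By convexity, $u\in\mathcal U$ always, and $(u,\sigma w)\in\mathcal K$ whenever $\pi$ meets $\mathcal K$ at $\sigma'g$. This has probability at least $\Phi(\gamma)$.

For the upper bound in a), let $\sigma'\to\sigma_0$ and $\gamma'\to\Gamma$ along feasible values, and let $\delta\to0$. For the lower bound, $\sigma_\gamma\le\sigma_0$ by definition. If noise level $\sigma$ is feasible at reliability $\Phi(\gamma)$, then Theorem 3, applied to $\{(u,w):(u,\sigma w)\in\mathcal K\}$, gives $\Gamma/\sigma\ge\gamma$. □

We note the following.

1) *The reduction preserves approximation.* If $\sigma'\ge\sigma_0/\alpha$ and $\gamma'\ge\Gamma/\alpha$, the policy in b) tolerates noise level at least $\sigma_\gamma/(\alpha(2+\delta/\gamma))$. For failure probability $\epsilon=\bar\Phi(\gamma)$, we have $\gamma\le\sqrt{2\ln(1/\epsilon)}$, so the work is polynomial in $\log(1/\epsilon)$.

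2) *Both bounds are sharp, even without controls.* Fix $b>0$ and put $S=b\|(w^2,\dots,w^n)\|/\sqrt{n-1}$. Consider the specifications $\{w^1+S\le1\}$ and $\{\max(w^1,S)\le1\}$. For standard normal $w$, we have $S\to b$ in probability as $n\to\infty$. Both specifications thus have $\Gamma\to1$ and $1/\sigma_0\to b$. Their values of $1/\sigma_\gamma$ tend to $b+\gamma$ and $\max(b,\gamma)$, respectively. At $b=\gamma$, these differ by a factor of two.

3) *The small-noise limit has an explicit rate.* By (13),
$$\left(1+\frac{\Gamma}{\gamma\sigma_0}\right)^{-1}\le\frac{\gamma\sigma_\gamma}{\Gamma}\le1.$$

### B. Quantiles of the Cost

Suppose now that the cost is a sum of squares,

$$J(u,w)=\|G_uu+G_ww+c\|^2, \tag{14}$$

where $c$ carries the initial state and any targets. The cost in [5] has this form when its linear terms vanish. It also has this form, up to an additive constant, when each linear state coefficient lies in the range of the corresponding quadratic weight. We compare three values.

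- $z_{\rm tail}(\gamma)$ is the infimum of the $\Phi(\gamma)$-quantile of $\sqrt J$ over admissible policies.
- $z_{\rm rob}(\gamma)$ is the infimum of $\sup_{w\in\mathcal W_\gamma}\sqrt J$ over deterministic policies that take values in $\mathcal U$ on $\mathcal W_\gamma$. This is the feedback version of the min-max problem in [5].
- $z_{\rm med}$ is the infimum of the median of $\|G_uu+G_ww\|$ over policies with values in the recession cone of $\mathcal U$.

*Theorem 5:* For the cost (14) and every $\gamma>0$,

$$z_{\rm rob}(\gamma)\le z_{\rm tail}(\gamma)\le z_{\rm rob}(\gamma)+z_{\rm med}. \tag{15}$$

If $\mathcal U$ is a cone and $c=0$, the right side is at most $2z_{\rm tail}(\gamma)$.

*Proof:* Let $0<\gamma_1<\gamma_2$. Feeding $\gamma_1w/\gamma_2$ to a policy designed for radius $\gamma_1$ shows that

$$z_{\rm rob}(\gamma_1)\le z_{\rm rob}(\gamma_2)\le z_{\rm rob}(\gamma_1)+(\gamma_2-\gamma_1)\|G_w\|,$$

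where $\|G_w\|$ is the spectral norm. Thus $z_{\rm rob}$ is continuous.

If $z>z_{\rm tail}(\gamma)$, the closed convex specification $\{u\in\mathcal U,\ \sqrt J\le z\}$ has reliability index at least $\gamma$. By Theorem 3, $z_{\rm rob}(\gamma_1)\le z$ for all $0<\gamma_1<\gamma$. Continuity gives the first inequality.

For the second, take $z_1>z_{\rm med}$ and $z_2>z_{\rm rob}(\gamma+\delta)$. Apply Theorem 2 with $p=1/2$, radius $\gamma+\delta$, and

$$\mathcal K=\{u\in\operatorname{rec}\mathcal U,\ \|G_uu+G_ww\|\le z_1\},\qquad\mathcal L=\{u\in\mathcal U,\ \sqrt J\le z_2\},$$

choosing $\pi$ with values in $\operatorname{rec}\mathcal U$. The policy (11) is admissible because $\mathcal U+\operatorname{rec}\mathcal U=\mathcal U$. By the triangle inequality, it has $\sqrt J\le z_1+z_2$ with probability at least $\Phi(\gamma)$. Take infima and let $\delta\to0$.

If $\mathcal U$ is a cone and $c=0$, then $z_{\rm med}=z_{\rm tail}(0)\le z_{\rm tail}(\gamma)$, which gives the last claim. □

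The additive term in (15) depends on neither the initial state nor the reliability level. The theorem covers the constraint $u\ge0$ that motivated [5].

We can also attach a tail guarantee to a feedback law that is already in use.

*Corollary 2:* For the cost (14), let $\pi$ be any deterministic admissible policy with $\mathbb P(\sqrt J\le z)\ge p$, where $p\in(0,1)$. Let $g$ be the output of Theorem 1 for this event. Then the filtered policy $u=\pi(g)$ is admissible, and

$$\mathbb P\big(\sqrt J>z+\gamma\|G_w\|\big)\le\bar\Phi\big(\Phi^{-1}(p)+\gamma-\delta\big).$$

*Proof:* Apply Theorem 2 with $\mathcal K=\{\sqrt J\le z\}$, $\mathcal L=\{0\}\times\mathcal W_\gamma$, and $\kappa=0$. □

This applies to the receding-horizon SDP and SOCP policies of [5]. With $p=1/2$, the only input is an upper bound on a median, which ordinary simulation supplies with high confidence. The guarantee is for the filtered policy; we make no such claim for the unmodified one.

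## VI. Imperfect State Information

Suppose that the controller sees only $v_k=H_kx_k+\zeta_k$, and that $x_0$, the measurement errors $\zeta_k$, and the disturbances are jointly Gaussian. Write all of them as affine functions of one standard normal vector $w$. Degenerate errors are allowed, so this includes exact state feedback.

*Proposition 4:* Theorems 2–5 and their corollaries hold for policies in which $u_k$ depends on $v_0,\dots,v_k$. The ball and the noise level then refer to the combined vector $w$.

*Proof:* We use purified outputs [2]. Subtracting the known contributions of the means and of $u_0,\dots,u_{k-1}$ from $v_k$ leaves $L_kw$, where the matrix $L_k$ does not depend on the policy. By induction on $k$, policies based on $v_0,\dots,v_k$ and policies based on $L_0w,\dots,L_kw$ generate the same maps from $w$ to $u$.

The subspaces spanned by the rows of $L_0,\dots,L_k$ increase with $k$. Let $d_k$ be their dimensions, and choose an orthonormal basis whose first $d_k$ vectors span the $k$th subspace. In this basis, $u_k$ may depend on exactly the first $d_k$ coordinates of $w$. The change of basis preserves the Gaussian law, the ball, closedness, and convexity. We are therefore in the setting of Section II-A. □

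The controller runs the splitting algorithm only on the coordinates it observes. The remaining steps are needed only in the analysis.

## VII. Conclusion

For linear systems with Gaussian noise and closed convex constraints, the min-max problem over a ball is an intrinsic part of the closed-loop stochastic problem. Reliability above $\Phi(\gamma)$ requires robustness at radius $\gamma$. Together with a policy that succeeds half of the time, such robustness is also sufficient, up to a factor of two in the noise level. The passage from these two policies to a highly reliable one takes polynomially many simulations.

The polynomial in Theorem 1 has high degree, and we have made no attempt at an implementation. Reducing its degree is the main practical question left open. A second question is which uncertainty sets admit a two-sided result like (13) when the noise is not Gaussian.
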